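# Monitoring Stealthy Diffusion When the Attacker Chooses the Target

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the stealthy diffusion game of Haghtalab et al., a defender places $k$ monitors in an $n$-node network and wins if one of them is infected before a known target. The problem becomes inapproximable once the attacker can respond to the placement by choosing the seed. We show that responding with the choice of *target* does not have this effect. If the seeds come from a known distribution, then for every fixed $\epsilon>0$ a randomized polynomial-time algorithm finds a single set of $k$ monitors whose detection probability, against the worst of any number of targets, is at least $(1-1/e)\mathrm{OPT}-\epsilon$. Earlier methods multiply the budget by a logarithm, output a lottery over placements, or need more monitors than there are targets. The exponent of our running time depends on $\epsilon$, but $O(\epsilon^{-2}\log n)$ additional monitors make it fully polynomial. The guarantee for $k$ monitors persists when the attacker also selects the seed distribution from an explicit list, provided that the listed distributions have bounded density with respect to a common one. Under standard complexity assumptions the ratio is optimal, and the additive error, the dependence of the exponent on $\epsilon$, and the density bound are all necessary.**

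## I. Introduction

Submodularity has given the study of diffusion in networks its standard benchmark. A greedy choice of $k$ nodes comes within a factor of $1-1/e$ of the optimum, whether the nodes are meant to start a cascade [3] or to detect one [4]. Haghtalab, Laszka, Procaccia, Vorobeychik and Koutsoukos [1], [2] brought this benchmark to targeted worms such as Stuxnet and Gauss, which must reach a particular machine before anyone notices them. They obtained the ratio $1-1/e$, up to an additive $\epsilon$, when the seed of the infection is random. When the attacker chooses the seed after seeing the monitors, they showed that it is NP-hard to achieve any ratio.

Both results assume that the defender knows the target. Yet the target is the attacker's private decision. Gauss even encrypted its payload under a key derived from the intended victim's configuration, so that capturing the worm did not reveal what it was after [5]. The point of entry, by contrast, is often left partly to chance: it depends on who opens an attachment or picks up a flash drive. A defender with many valuable machines therefore faces an attacker with full control over the target and limited control over the seed. We ask whether $k$ monitors can be placed well against such an attacker.

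### A. Approach

We let the attacker observe the monitors and then choose one of $N$ listed *attacks*, each consisting of a target and a distribution over seeds. The attacker's *seed control* $\kappa$ is the least number such that all these distributions have density at most $\kappa$ with respect to a common one. An attacker who chooses only the target has $\kappa=1$, however many targets there are. The maximin attacker of [1], who chooses a seed from a set $\mathcal S$, has $\kappa=|\mathcal S|$.

The defender must maximize the minimum of $N$ monotone submodular functions. The literature handles this problem by making one of three concessions.

1) *More monitors.* The method of Krause et al. [6] comes within $\epsilon$ of the optimum after multiplying the budget by $O(\log(N/\epsilon))$.
2) *Hidden monitors.* A lottery over placements achieves the ratio $1-1/e$ if the attacker does not see its outcome [7], [8]. Tang [9] takes this route for a variant of stealthy diffusion.
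3) *Few attacks.* A single set achieves the ratio $1-1/e-\epsilon$ when $N$ is constant [10] or small compared with $k$ [11]. The recent algorithm of Spaeh and Miyauchi [12] does so when $k\ge 108\epsilon^{-3}N\log N$.

These results apply to arbitrary monotone submodular functions, for which some concession is unavoidable [6]. We avoid all three, at the price of an additive $\epsilon$, by using a feature of stealthy diffusion: the order in which nodes are infected does not depend on which of them is the target.

Each simulated outbreak can thus be viewed as a voter who ranks the nodes. Jiang, Munagala and Wang [13] proved that every election has a small committee that no candidate outranks on many ballots; see also [14]. We apply their theorem once to the monitors and once to the targets. We also borrow the shape of the recursive greedy algorithm of Chekuri and Pál [15], and the energy-increment argument of Frieze and Kannan [16].

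### B. Results

All our algorithms are randomized, and each outputs one placement that the attacker may inspect. The results hold for both diffusion models of [1].

In Section III, we achieve the ratio $1-1/e$, up to an additive $\epsilon$, with $k+O(\kappa\epsilon^{-2}\log(2N))$ monitors in fully polynomial time. The logarithm is added to the budget instead of multiplying it.

Section IV contains the main result. For fixed $\epsilon$ and bounded $\kappa$, we obtain the same guarantee in polynomial time with *no* extra monitors, for all $k$ and $N$. Under the same conditions, $k\lceil\ln(1/\epsilon)\rceil$ monitors come within $2\epsilon$ of the optimum for $k$. The degree of the polynomial is large, namely $2^{\mathrm{poly}(\kappa/\epsilon)}$.

We then prove matching limitations. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the ratio cannot be improved and the additive error cannot be removed. Unless W[1] has randomized fixed-parameter algorithms, the degree must depend on $\epsilon$, and $\kappa$ cannot be allowed to grow with $n$ at any computable rate. Bounded seed control is in this sense the exact condition for approximability, and the number of targets plays no part in it.

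In Section V, we carry the guarantee over to other diffusion processes, and to influence maximization with any number of large, overlapping groups.

## II. Model

Let $G=(V,E)$ be an undirected graph on $n$ nodes, with a probability $p_e$ on each edge. A set of seeds is infected in round 0. In the *independent cascade (IC)* model, a newly infected node makes one attempt on each neighbor in the following round. In the *repeated independent cascade (RIC)* model, it makes an attempt in every later round. Attempts along $e$ succeed independently with probability $p_e$. As in [1], nonzero probabilities are at least inverse polynomial in $n$, so an outbreak can be simulated to its end in expected polynomial time. Running times are understood in expectation.

Let $T(v)$ be the round in which $v$ is infected, or $\infty$ if it never is, and let $T(M)=\min_{m\in M}T(m)$. The input includes a set $\mathcal M\subseteq V$ of feasible monitors, a budget $1\le k\le|\mathcal M|$, and a list $\mathcal A$ of $N$ attacks. An attack $a$ has a target $t_a$ and an explicitly given distribution $\mathcal D_a$ over seed sets. With the seeds drawn from $\mathcal D_a$, define

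$$U(M,a)=\Pr[T(M)<T(t_a)],\qquad \mathcal V(M)=\min_{a\in\mathcal A}U(M,a).$$

Let $\mathrm{OPT}_k$ be a $k$-element subset of $\mathcal M$ that maximizes $\mathcal V$. The seed control is

$$\kappa=\sum_S\max_{a\in\mathcal A}\mathcal D_a(S),$$

which lies between $1$ and $N$. For example, an attacker who can aim at any of several populations, each containing at least a tenth of the users, but cannot choose which member gets infected, has $\kappa\le10$.

Our algorithms evaluate all attacks on the same outbreaks. A *scenario* $\omega$ is generated as follows. Draw a seed set $S$ with probability $\max_a\mathcal D_a(S)/\kappa$, simulate the infection times $T_\omega(v)$, and draw $u$ uniformly from $(0,1]$. The *deadline* of attack $a$ is

$$T_\omega(a)=\begin{cases}T_\omega(t_a)&\text{if }u\le\mathcal D_a(S)/\max_{a'}\mathcal D_{a'}(S),\\ 0&\text{otherwise.}\end{cases}$$

For a sample $\Omega$ of scenarios, let $f_a(M)$ be the fraction of $\omega\in\Omega$ with $T_\omega(M)<T_\omega(a)$.

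**Lemma 1.** *If $\Omega$ consists of $\lceil\frac{\kappa^2}{2\epsilon^2}\ln\frac{2^{n+2}N}{\delta}\rceil$ independent scenarios, then with probability at least $1-\delta/2$,*

$$|\kappa f_a(M)-U(M,a)|\le\epsilon\quad\text{for all }M\subseteq\mathcal M,\ a\in\mathcal A.\tag{1}$$

*Proof:* The probability that $S$ is drawn and $a$ receives the first kind of deadline is $\mathcal D_a(S)/\kappa$. A deadline of 0 is never beaten. Hence $\mathbb E f_a(M)=U(M,a)/\kappa$. Apply Hoeffding's inequality and a union bound over at most $2^nN$ pairs. ∎

## III. Large Budgets: A Few Extra Monitors

Randomized rounding serves every attack well in expectation. It serves all of them at once if no single monitor matters much. Earlier algorithms arrange this by setting aside the influential elements of each objective separately [10], [11], [12]. Here one small set does the job for all objectives.

**Algorithm 1** ROUNDED MONITORING

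*Input:* an instance, an integer $b\ge0$, and $\epsilon,\delta\in(0,1)$.

1) Sample $\Omega$ as in Lemma 1, and let $\eta=\epsilon^2/(4\kappa\ln(2N))$.
2) Using Lemma 2 below, find $M_0\subseteq\mathcal M$ such that $\Pr_{\omega\in\Omega}[T_\omega(m)<T_\omega(M_0)]\le\eta$ for all $m\in\mathcal M$.
3) Maximize $v$ over $x\ge0$ and $0\le y\le1$, subject to $\sum_m x_m=k$ and, for all $a$ and $\omega$,
$$y_{a\omega}\le\sum_{m:\,T_\omega(m)<T_\omega(a)}x_m,\qquad \frac1{|\Omega|}\sum_{\omega'} y_{a\omega'}\ge v.$$
4) Form $M$ by adding to $M_0$ a total of $b$ independent draws from the distribution $x/k$. Do this $\lceil\log_2(2/\delta)\rceil$ times.

*Output:* the set $M$ with the largest $\min_a f_a(M)$.

**Theorem 1.** *Algorithm 1 runs in time polynomial in the input size, $b$, $1/\epsilon$ and $\log(1/\delta)$. It returns at most $b+128\kappa\epsilon^{-2}\ln(2N)$ monitors, and with probability at least $1-\delta$,*

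$$\mathcal V(M)\ge(1-e^{-b/k})\,\mathcal V(\mathrm{OPT}_k)-3\epsilon.$$

The next lemma and the argument for it are due to Jiang et al. [13]. We include a proof in the form we need, with ties and a bound on the running time.

**Lemma 2.** *Let $C$ be a finite nonempty set, and let $T_\omega(v)$, for $\omega\in\Omega$ and $v\in C$, be elements of a totally ordered set. For $0<\eta\le1$, one can find in time $\mathrm{poly}(|\Omega|,|C|,1/\eta)$ a nonempty $K\subseteq C$ with $|K|\le32/\eta$ such that*

$$\Pr_{\omega\in\Omega}[T_\omega(v)<T_\omega(K)]\le\eta\quad\text{for all }v\in C.$$

*Proof:* Say that $v$ *precedes* $K$ in $\omega$ if $T_\omega(v)<T_\omega(K)$. Fix a nonempty $\Omega'\subseteq\Omega$ and an integer $r\ge1$.

If $v$ and the $r$ members of $K$ are drawn independently from any one distribution on $C$, then by symmetry $v$ precedes $K$ in a random $\omega\in\Omega'$ with probability at most $1/(r+1)$. The method of conditional expectations finds a fixed $K$ with the same bound. Using this as the response oracle, multiplicative weights [17] computes in polynomial time a distribution $\pi$ over sets of size at most $r$ such that every $v$ precedes $K\sim\pi$ in a random $\omega\in\Omega'$ with probability at most $1/r$.

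Let $\bar T_\omega$ be a median of $T_\omega(K)$ under $\pi$. By averaging, some $K'$ in the support of $\pi$ has $T_\omega(K')\le\bar T_\omega$ in at least half of the scenarios of $\Omega'$. Call these scenarios *served*. If $v$ precedes $K'$ in a served scenario, then it precedes $K\sim\pi$ there with probability at least $1/2$. So $v$ precedes $K'$ in at most $2|\Omega'|/r$ served scenarios.

Apply this step repeatedly to the unserved scenarios, with $r_i=\lceil8\cdot2^{-i/2}/\eta\rceil$ for $0\le i<\lceil\log_2(8/\eta)\rceil$. Let $K$ be the union of the chosen sets. Its size is at most $\sum_i r_i\le32/\eta$. The fraction of scenarios in which $v$ precedes it is at most $\sum_i2^{1-i}/r_i+\eta/8\le\eta$. ∎

*Proof of Theorem 1:* The size and time bounds follow from Lemma 2. Assume (1). The indicator vector of $\mathrm{OPT}_k$ is feasible in Step 3, so $v\ge\min_a f_a(\mathrm{OPT}_k)$.

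Fix an attack $a$. In scenario $\omega$, some draw beats its deadline with probability at least

$$1-(1-y_{a\omega}/k)^b\ge1-e^{-by_{a\omega}/k}\ge(1-e^{-b/k})y_{a\omega}.$$

Thus $\mathbb E f_a(M)\ge(1-e^{-b/k})v$.

Let $Z=f_a(M)-f_a(M_0)$, and let $Z_i$ be the same quantity with draw $i$ omitted. Then $Z-Z_i$ is the fraction of scenarios in which draw $i$ beats the deadline while $M_0$ and the other draws do not. In these scenarios draw $i$ precedes $M_0$, and they are disjoint for different $i$. Therefore

$$0\le Z-Z_i\le\eta,\qquad\sum_i(Z-Z_i)\le Z.$$

For a nonnegative function of independent variables with these two properties, the self-bounding inequality [18] gives $\Pr[Z\le\mathbb EZ-\gamma]\le\exp(-\gamma^2/(2\eta\,\mathbb EZ))$. By (1), $\mathbb EZ\le2/\kappa$. For $\gamma=\epsilon/\kappa$ the bound is at most $1/(2N)$.

Each trial therefore has $\min_a f_a(M)\ge(1-e^{-b/k})v-\epsilon/\kappa$ with probability at least $1/2$. Some trial succeeds with probability at least $1-\delta/2$, and two applications of (1) finish the proof. ∎

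## IV. Arbitrary Budgets: No Extra Monitors

We now remove the extra monitors. The case $c=1$ of the following theorem is our main result.

**Theorem 2.** *Fix $\epsilon>0$, $\kappa_0\ge1$ and an integer $c\ge1$. There is a randomized algorithm that, on any instance with seed control at most $\kappa_0$, runs in time polynomial in the input size and $\log(1/\delta)$ and returns $M\subseteq\mathcal M$ with $|M|\le ck$ such that, with probability at least $1-\delta$,*

$$\mathcal V(M)\ge(1-e^{-c})\,\mathcal V(\mathrm{OPT}_k)-\epsilon.$$

When $k$ is much larger than $\log N$, the budget can absorb the extra monitors of Theorem 1. The difficulty lies in the range $k=O(\log N)$. There the draws are too few for a union bound over the attacks, while exhaustive search takes time $n^{\Theta(k)}$.

We handle this range in three steps. Lemma 3 turns the problem into that of covering many subsets of one universe simultaneously. Lemma 4 builds a polynomial-size list that is likely to contain a substitute for a small random portion of the optimal solution. Lemma 5 assembles a full solution from such substitutes.

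### A. From Deadlines to Coverage

A *set system* consists of a finite set $X$ with the uniform probability measure $\mu$, and sets $D_m\subseteq X$ for $m\in\mathcal M$. We write $D(B)=\bigcup_{m\in B}D_m$.

Given a nonempty set $\Lambda\subseteq\mathcal A$ of *landmarks*, let

$$X=\Omega\times\Lambda,\qquad D_m=\{(\omega,l):T_\omega(m)<T_\omega(l)\}.$$

Each attack $a$ defines a subset $A_a\subseteq X$ by rounding its deadlines down to landmarks. For each $\omega$, among the landmarks $l$ with $T_\omega(l)\le T_\omega(a)$, choose one with the latest deadline and put $(\omega,l)$ in $A_a$. If there is no such landmark, $\omega$ contributes nothing.

**Lemma 3.** *For all $\Lambda$, $M$ and $a$, we have $|\Lambda|\,\mu(A_a\cap D(M))\le f_a(M)$. For every $M^*\subseteq\mathcal M$ and $0<\eta\le1$, there is a set $\Lambda$ of at most $32/\eta$ landmarks such that*

$$|\Lambda|\,\mu(A_a\cap D(M^*))\ge f_a(M^*)-\eta\quad\text{for all }a.$$

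*Proof:* The quantity $|\Lambda|\,\mu(A_a\cap D(M))$ is the fraction of scenarios in which some landmark $l$ satisfies $T_\omega(M)<T_\omega(l)\le T_\omega(a)$. This gives the first claim.

Let $T'_\omega(a)=T_\omega(a)$ if $T_\omega(M^*)<T_\omega(a)$. Otherwise let $T'_\omega(a)$ be a new value above all others. Obtain $\Lambda$ by applying Lemma 2 to $T'$ with $C=\mathcal A$. Suppose that $T_\omega(M^*)<T_\omega(a)$, but no landmark satisfies $T_\omega(M^*)<T_\omega(l)\le T_\omega(a)$. Then $T'_\omega(a)<T'_\omega(\Lambda)$, which happens in at most an $\eta$ fraction of the scenarios. ∎

### B. Imitating a Random Portion of the Optimum

Consider a set system with $\mu(D_m)\le\beta$ for all $m$, where $\beta\ge1/k$. Let $\mathcal H$ be a nonempty family of subsets of $X$, called *tests*. The *signature* of $Q\subseteq X$ is the function $\sigma[Q]$ on $\mathcal H$ given by $\sigma[Q](H)=\mu(H\cap Q)$.

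Fix $\lambda\ge1/\beta$. For a distribution $\nu$ on $\mathcal H$ and a function $\phi$ on $\mathcal H$, define the soft maximum

$$\Psi_\nu(\phi)=\frac1\lambda\ln\mathbb E_{H\sim\nu}\,e^{\lambda\phi(H)}.$$

It is monotone in $\phi$, and adding a constant to $\phi$ adds that constant to it. If $\nu'$ is the distribution proportional to $\nu e^{\lambda\phi}$, then

$$\Psi_\nu(\phi+\psi)=\Psi_\nu(\phi)+\Psi_{\nu'}(\psi).\tag{2}$$

Algorithm 2 imitates an unknown collection of $s$ sets, one half at a time. It guesses the signature of the first half from a sample of points and picks the best available imitation. It then shifts weight to the tests on which that imitation fell short, and turns to the second half.

**Algorithm 2** IMITATE$(s,W,\nu)$

*Input:* a power of two $s$, a set $W\subseteq X$ of points already covered, and a distribution $\nu$ on $\mathcal H$.

1) If $s=1$, return the list of all singletons of $\mathcal M$.
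2) Let $\mathcal L'=$ IMITATE$(s/2,W,\nu)$.
3) Let $\theta=s\beta$ and $p=\lceil\lambda\theta^{-3/4}\rceil$. Draw $x_1,\dots,x_p$ independently from $\mu$.
4) For every $I\subseteq[p]$ with $|I|\le\theta p$:
   a) Let $z(H)=|\{i\in I:x_i\in H\}|/p$.
   b) Choose $B'\in\mathcal L'$ to minimize $\Psi_\nu(z-d)$, where $d=\sigma[D(B')\setminus W]$.
   c) Let $W'=W\cup D(B')$, and let $\nu'$ be proportional to $\nu e^{\lambda(z-d)}$.
   d) For every $B''\in$ IMITATE$(s/2,W',\nu')$, add $B'\cup B''$ to the output.

*Output:* a list of subsets of $\mathcal M$, each of size at most $s$.

Two features make this work. Smaller collections need coarser guesses, so the total branching is $e^{O(\lambda)}$. Also, the imitation of the first half is chosen without any guess about the second, so it is unlikely to overlap it.

**Lemma 4.** *Let $s$ be a power of two with $\theta=s\beta\le2^{-20}$, let $\lambda=\lceil\max\{1/\beta,\ \theta^{-5/4}\ln|\mathcal H|\}\rceil$, and let $\nu$ be uniform. Then $\mathcal L=$ IMITATE$(s,\emptyset,\nu)$ is computed in time $e^{O(\lambda)}\mathrm{poly}(k,|X|,|\mathcal M|,|\mathcal H|)$.*

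*Let $C_1,\dots,C_k$ be disjoint sets, each contained in some $D_m$. Let $J$ be a uniformly random $s$-subset of $[k]$, independent of the algorithm, and write $C(J)=\bigcup_{j\in J}C_j$. Then*

$$\mathbb E\ \min_{B\in\mathcal L}\ \max_{H\in\mathcal H}\ \big(\mu(H\cap C(J))-\mu(H\cap D(B))\big)^+\le41\,\theta^{5/4}.$$

*Proof:* In a call with parameter $\theta$, the number of sets $I$ is at most

$$(e/\theta)^{\theta p}\le\exp\big(2\lambda\theta^{1/4}\ln(e/\theta)\big).$$

The value of $\theta$ halves at each level of the recursion, so the product of these bounds over all levels is $e^{O(\lambda)}$. There are thus at most $s\,e^{O(\lambda)}$ calls, and every list has length at most $|\mathcal M|e^{O(\lambda)}$. This gives the running time.

For the error, consider any call IMITATE$(s,W,\nu)$ with $\theta=s\beta\le2^{-20}$. Let $P\subseteq[k]$ have at least $k/2+s$ elements, and let $J$ be a uniformly random $s$-subset of $P$. Define

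$$\Delta=\min_B\Psi_\nu\big(\sigma[C(J)\setminus W]-\sigma[D(B)\setminus W]\big),$$

where $B$ ranges over the output of the call. We prove by induction on $s$ that

$$\mathbb E\,\Delta^+\le40\,\theta^{5/4}.\tag{3}$$

This implies the lemma. Indeed, $s\le\theta k\le k/2$, so we may take $P=[k]$, and for uniform $\nu$ we have $\max_H\phi(H)\le\Psi_\nu(\phi)+\lambda^{-1}\ln|\mathcal H|$.

If $s=1$, some $D_m$ contains $C(J)$, so $\Delta\le0$. Now let $s\ge2$ and $\xi=\theta^{1/4}$. Note that $\xi\le1/32$ and $\lambda\theta\ge1$. Generate $J$ as $J'\cup J''$, where $J'$ is a uniform $(s/2)$-subset of $P$ and $J''$ is a uniform $(s/2)$-subset of $P\setminus J'$.

*Step 1: one guess is accurate.* Let $Q=C(J')\setminus W$ and $q=\sigma[Q]$, so that $\mu(Q)\le\theta/2$. Let $I=\{i:x_i\in Q\}$, and let $z$ be the corresponding function. Let $\mathcal E$ be the event that

$$|I|\le\theta p\qquad\text{and}\qquad\nu\{H:|z(H)-q(H)|>\xi\theta\}\le\xi e^{-4\lambda\theta}.$$

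Given $J'$, the variable $pz(H)$ is binomial with mean $pq(H)\le p\theta/2$. Bernstein's inequality gives

$$\Pr[|z(H)-q(H)|>\xi\theta]\le2e^{-p\xi^2\theta/2}\le2e^{-\lambda\theta/(2\xi)}.$$

The same estimate with $X$ in place of $H$ bounds $\Pr[|I|>\theta p]$. By Markov's inequality,

$$\Pr[\text{not }\mathcal E]\le2e^{-\lambda\theta/(2\xi)}\big(1+e^{4\lambda\theta}/\xi\big)\le\frac4\xi\,e^{4-1/(2\xi)}\le\xi.$$

On $\mathcal E$, every function $\phi$ with $|\phi|\le\theta$ satisfies

$$|\Psi_\nu(q+\phi)-\Psi_\nu(z+\phi)|\le2\xi\theta.\tag{4}$$

To see this, note that both arguments take values in $[-2\theta,2\theta]$. Separating the tests on which $z$ is inaccurate gives

$$\mathbb E_\nu e^{\lambda(q+\phi)}\le e^{\lambda\xi\theta}\,\mathbb E_\nu e^{\lambda(z+\phi)}+\xi e^{-2\lambda\theta}\le(e^{\lambda\xi\theta}+\xi)\,\mathbb E_\nu e^{\lambda(z+\phi)}.$$

Since $\lambda\theta\ge1$, the factor in parentheses is at most $e^{2\lambda\xi\theta}$. The reverse inequality is symmetric.

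*Step 2: the errors of the halves add.* Assume $\mathcal E$, and let $B',d,W',\nu'$ be the objects computed for this $I$. Let $\Delta'$ be the error of the first recursive call with respect to $J'$. Let $\Delta''$ be the error of IMITATE$(s/2,W',\nu')$ with respect to $J''$, attained at $B''$. Put

$$\psi=\sigma[C(J'')\setminus W']-\sigma[D(B'')\setminus W'],\qquad\gamma=\mu(C(J'')\cap D(B')).$$

Both $d$ and $\psi$ are bounded in absolute value by $\theta/2$. On every test,

$$\sigma[C(J)\setminus W]-\sigma[D(B'\cup B'')\setminus W]\le q-d+\psi+\gamma.$$

By (4) and then (2),

$$\Delta\le\Psi_\nu(z-d+\psi)+2\xi\theta+\gamma=\Psi_\nu(z-d)+\Delta''+2\xi\theta+\gamma.$$

In Step 4b, $B'$ does at least as well as the member of $\mathcal L'$ attaining $\Delta'$. Applying (4) to that member gives $\Psi_\nu(z-d)\le\Delta'+2\xi\theta$. Hence

$$\Delta\le\Delta'+\Delta''+4\xi\theta+\gamma.$$

*Step 3: the overlap is small.* Condition on $J'$, $\mathcal L'$ and $x_1,\dots,x_p$. These determine whether $\mathcal E$ holds and, if it does, they determine $B'$, $W'$ and $\nu'$. The set $J''$ is still uniform in $P\setminus J'$, which has at least $k/2+s/2$ elements. So the induction hypothesis applies to $\Delta''$, as it does to $\Delta'$. Moreover, each index lies in $J''$ with probability at most $s/k\le\theta$. Because the sets $C_j$ are disjoint, the conditional expectation of $\gamma$ is at most $\theta\,\mu(D(B'))\le\theta^2/2$.

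Outside $\mathcal E$ we use the trivial bound $\Delta\le\theta$. Altogether,

$$\mathbb E\,\Delta^+\le80(\theta/2)^{5/4}+5\theta^{5/4}+\theta^2/2\le40\,\theta^{5/4}.$$

This proves (3). The last inequality has room for another $\theta^2/2$, so Step 4b only needs that precision. ∎

### C. Assembling the Imitations

Imitations of different portions may overlap each other heavily, even if each has the right signature. To control this, we turn the members of every list into tests for the later lists.

**Algorithm 3** GROUP COVERAGE

*Input:* a set system, a nonempty family $\mathcal G$ of subsets of $X$ called *groups*, integers $k,c\ge1$, and $0<\epsilon\le1/2$.

1) Let $\beta=1/(\epsilon k)$ and $\theta_0=(\epsilon^2/(41c))^4$. If $\beta>\theta_0$, return all $k$-subsets of $\mathcal M$.
2) Let $s$ be the largest power of two with $\theta=s\beta\le\theta_0$. Let $g=\lfloor(1-\epsilon)k/s\rfloor$ and $R=\lceil g(c+1)^2/\epsilon^2\rceil$.
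3) Start with $M_0=\emptyset$. While some $D_m$ has measure above $\beta$, add $m$ to $M_0$ and delete the points of $D_m$ from every set $D_{m'}$.
4) Start with $\mathcal K=\mathcal G$. For $r=1,\dots,R$, and for $i=1,\dots,cg$:
   a) Let $\mathcal H_{r,i}$ consist of all Boolean combinations of at most $R(cg+1)$ members of $\mathcal K$.
   b) Compute the list $\mathcal L_{r,i}$ of Lemma 4 for the tests $\mathcal H_{r,i}$.
   c) Add $D(B)$ to $\mathcal K$ for every $B\in\mathcal L_{r,i}$.

*Output:* for every $r$, all sets $M_0\cup B_1\cup\dots\cup B_{cg}$ with $B_i\in\mathcal L_{r,i}$.

**Lemma 5.** *For fixed $c$ and $\epsilon$, Algorithm 3 runs in time polynomial in $2^k+|X|+|\mathcal M|+|\mathcal G|$, and outputs sets of size at most $ck$. For each $k$-set $M^*\subseteq\mathcal M$, with probability at least $1/2$ some output $M$ satisfies*

$$\mu(A\cap D(M))\ge(1-e^{-c})\,\mu(A\cap D(M^*))-8\epsilon\quad\text{for all }A\in\mathcal G.$$

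*Proof:* If the algorithm stops in Step 1, then $k$ is bounded by a constant and $M^*$ itself is an output. Otherwise $\theta_0/2<\theta\le\theta_0<2^{-20}$ and $g\le k/s=1/(\epsilon\theta)$. So $g$ and $R$ are bounded by constants.

Each call in Step 4b has $\lambda=O(k+\ln|\mathcal H_{r,i}|)$. Each of the constantly many iterations therefore takes time polynomial in $2^k$ and the size of what preceded it. This proves the time bound. Since $|M_0|\le1/\beta=\epsilon k$, every output has size at most $\epsilon k+cgs\le ck$.

Every output covers the points deleted in Step 3. It thus suffices to prove the inequality for the reduced sets $D_m$, which we use from now on.

*Random portions.* Write $M^*=\{m_1,\dots,m_k\}$ and $C_j=D_{m_j}\setminus\bigcup_{j'<j}D_{m_{j'}}$. Independently of the algorithm, choose disjoint $s$-subsets $J_1,\dots,J_g$ of $[k]$ uniformly at random. Let $Q_i=C(J_i)$ and $Q=Q_1\cup\dots\cup Q_g$. Extend the sequence to $i\le cg$ by setting $Q_{i+g}=Q_i$. The omitted measure $e_0=\mu(D(M^*)\setminus Q)$ satisfies

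$$\mathbb E\,e_0\le1-gs/k\le\epsilon+s/k\le2\epsilon.\tag{5}$$

Let $B_{r,i}\in\mathcal L_{r,i}$ attain the minimum in Lemma 4 for $Q_i$, and let $e_{r,i}\ge0$ be that minimum. The tests $\mathcal H_{r,i}$ are built from entire lists, so they do not depend on $J_1,\dots,J_g$. Lemma 4 therefore gives, for each $r$,

$$\mathbb E\sum_{i\le cg}e_{r,i}\le41cg\,\theta^{5/4}\le41c\,\theta^{1/4}/\epsilon\le\epsilon.\tag{6}$$

*One pass.* Let $M_r=\bigcup_iB_{r,i}$. Let $A_r\in\mathcal G$ attain the largest shortfall

$$\Gamma_r=\max_{A\in\mathcal G}\big[(1-e^{-c})\mu(A\cap Q)-\mu(A\cap D(M_r))\big].$$

Let $\mathcal F_0$ be the trivial algebra on $X$. Let $\mathcal F_r$ be generated by $\mathcal F_{r-1}$, the group $A_r$, and the sets $D(B_{r,1}),\dots,D(B_{r,cg})$. Write $h_i^r$ for the conditional expectation of $\mathbf 1_{Q_i}$ given $\mathcal F_r$. Conditional expectations, integrals and norms are taken with respect to $\mu$.

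Fix $r$, and abbreviate $h_i=h_i^{r-1}$ and $d_i=\mathbf 1_{D(B_{r,i})}$. Define

$$w_i=\mathbf 1_{A_r}\prod_{j<i}(1-d_j)\prod_{i<j\le cg}(1-h_j).$$

Replacing the factors $1-h_i$ by $1-d_i$ one at a time gives the identity

$$\mu(A_r\cap D(M_r))=\int_{A_r}\Big(1-\prod_{i\le cg}(1-h_i)\Big)+\sum_{i\le cg}\int w_i(d_i-h_i).\tag{7}$$

Since $Q_1,\dots,Q_g$ are disjoint, $h=h_1+\dots+h_g$ takes values in $[0,1]$. The first integrand in (7) is thus at least $1-e^{-ch}\ge(1-e^{-c})h$. Since $A_r\in\mathcal F_r$,

$$\int_{A_r}h\ge\mu(A_r\cap Q)-\sum_{i\le g}\|h_i^r-h_i^{r-1}\|_1.$$

The function $w_i$ takes values in $[0,1]$. It is determined by the generators of $\mathcal F_{r-1}$, the group $A_r$, and the sets $D(B_{r,j})$ with $j<i$. These are at most $R(cg+1)$ sets, all of which belong to $\mathcal K$ when $\mathcal H_{r,i}$ is formed. So every level set $\{w_i>u\}$ is a test in $\mathcal H_{r,i}$. Integrating over $u\in[0,1]$, and using that $w_i$ is $\mathcal F_r$-measurable, we obtain

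$$\int w_id_i\ge\int w_i\mathbf 1_{Q_i}-e_{r,i}=\int w_ih_i^r-e_{r,i}\ge\int w_ih_i-\|h_i^r-h_i^{r-1}\|_1-e_{r,i}.$$

Substituting these bounds into (7) yields

$$\Gamma_r\le Y_r:=\sum_{i\le cg}e_{r,i}+(c+1)\sum_{i\le g}\|h_i^r-h_i^{r-1}\|_1.$$

*Some pass succeeds.* The algebras $\mathcal F_r$ are nested, so for each $i$ the differences $h_i^r-h_i^{r-1}$ are orthogonal. Consequently

$$\sum_{r\le R}\sum_{i\le g}\|h_i^r-h_i^{r-1}\|_2^2\le\sum_{i\le g}\mu(Q_i)\le1.$$

By the Cauchy–Schwarz inequality, the corresponding sum of $1$-norms is at most $\sqrt{gR}$. Together with (5) and (6), this gives

$$\mathbb E\Big[e_0+\frac1R\sum_rY_r\Big]\le3\epsilon+(c+1)\sqrt{g/R}\le4\epsilon.$$

By Markov's inequality, with probability at least $1/2$ some $r$ has $e_0+\Gamma_r\le8\epsilon$. The output $M_0\cup M_r$ then has the required property. ∎

*Proof of Theorem 2:* We may assume $\epsilon\le1/2$, and it suffices to achieve error $4\epsilon$. Let $k_0=\lfloor128\kappa\epsilon^{-2}\ln(2N)\rfloor$.

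If $k_0\le\epsilon k$, run Algorithm 1 with $b=ck-k_0$. It uses at most $ck$ monitors, and $1-e^{-b/k}\ge1-e^{-c}-\epsilon$. Theorem 1 gives the claim.

Otherwise $k=O(\log(2N))$, so $2^k$ is polynomial in $N$. Sample $\Omega$ as in Lemma 1, and let $\eta=\epsilon/\kappa_0$ and $L=32/\eta$. For every nonempty set $\Lambda$ of at most $L$ landmarks, run Algorithm 3 on the set system of Lemma 3, with groups $\{A_a\}$ and accuracy $\eta/(8L)$. Repeat this $\lceil\log_2(2/\delta)\rceil$ times, and return the output with the largest $\min_a f_a(M)$. The total time is polynomial.

Let $\Lambda$ be the set that Lemma 3 provides for $M^*=\mathrm{OPT}_k$. By Lemma 5, with probability at least $1-\delta/2$ some output satisfies, for all $a$,

$$f_a(M)\ge|\Lambda|\,\mu(A_a\cap D(M))\ge(1-e^{-c})f_a(\mathrm{OPT}_k)-2\eta.$$

Multiplying by $\kappa$ and applying (1) twice completes the proof. ∎

Algorithm 3 performs $\mathrm{poly}(c\kappa_0/\epsilon)$ iterations here, and each multiplies the exponent by a factor of the same form. The degree of the running time is therefore $2^{\mathrm{poly}(c\kappa_0/\epsilon)}$.

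### D. Matching Hardness Results

Each restriction in the case $c=1$ of Theorem 2 is needed.

**Theorem 3.** *The following statements hold under the IC and RIC models, even when every edge has probability 1 and every seed set is a singleton.*

*(a) With a single attack, for every $\epsilon\in(0,1/e)$ it is NP-hard to distinguish $\mathcal V(\mathrm{OPT}_k)=1$ from $\mathcal V(\mathrm{OPT}_k)\le1-1/e+\epsilon$.*

*(b) With $\kappa=1$, it is NP-hard to decide whether $\mathcal V(\mathrm{OPT}_k)>0$. Distinguishing $\mathcal V(\mathrm{OPT}_k)\ge\epsilon$ from $\mathcal V(\mathrm{OPT}_k)=0$ is W[1]-hard with parameter $1/\epsilon$.*

*(c) With a single target, distinguishing $\mathcal V(\mathrm{OPT}_k)\ge1/48$ from $\mathcal V(\mathrm{OPT}_k)=0$ is W[1]-hard with parameter $\kappa$.*

*Proof:* We first realize any set system with groups $\mathcal G$ as a network, extending the construction of [1, Theorem 3]. The nodes are the points of $X$, the monitors $\mathcal M$, a target $t_A$ for each $A\in\mathcal G\cup\{X\}$, and a hub. Join the hub to all points and all targets. Join $x$ to $m$ when $x\in D_m$, and join $x$ to $t_A$ when $x\notin A$.

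From seed $x$, the target $t_A$ is infected in round 2 if $x\in A$, and in round 1 otherwise. So $M$ detects the infection before it reaches $t_A$ exactly when $x\in A\cap D(M)$.

For (a), use a uniform seed in $X$ and the target $t_X$. Then $\mathcal V(M)=\mu(D(M))$. By Feige's theorem [19], it is NP-hard to distinguish set systems that $k$ sets cover completely from those in which any $k$ sets cover at most a $1-1/e+\epsilon$ fraction.

For (b) and (c), we reduce from distinguishing graphs with a $q$-clique from graphs with no clique larger than $q/2$. This problem is NP-hard [20], and it is W[1]-hard with parameter $q$ [21]. We may assume that $q\ge2$ and that the graph has an edge.

Let the graph have $n_0$ vertices, and let $\ell=\lceil8\ln n_0\rceil$. Greedily give each vertex a word in $\{0,1\}^\ell$, so that any two words differ in at least $\ell/4$ positions. This is possible because each chosen word excludes at most an $e^{-\ell/8}$ fraction of all words.

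Let $X$ consist of $q$ parts $X_i=\{i\}\times[\ell]\times\{0,1\}$, and let $P_{i,u}\subseteq X_i$ be the $\ell$ points that spell the word of $u$. The sets $D_m$ are the singletons of $X$, so we identify monitors with points. Let $k=q\ell$. For $i<j$, a set $A\subseteq X_i\cup X_j$ is a group if

$$|A\cap(P_{i,u}\cup P_{j,v})|\ge\ell/12$$

for every ordered pair $(u,v)$ of adjacent vertices. The groups can be listed in polynomial time, since there are at most $q^22^{4\ell}$ candidates. Each has size between $\ell/12$ and $4\ell$.

If $u_1,\dots,u_q$ is a clique, then $\bigcup_iP_{i,u_i}$ has $k$ points and contains at least $\ell/12$ points of every group.

Conversely, suppose that $|M|\le k$ and $M$ meets every group. Say that part $i$ *names* $u$ if $|P_{i,u}\setminus M|<\ell/12$. For $i<j$, the set $(X_i\cup X_j)\setminus M$ is not a group, so parts $i$ and $j$ name a pair of adjacent vertices. Every part therefore contains more than $11\ell/12$ points of $M$. A part that names two vertices contains more than $5\ell/4-\ell/6=13\ell/12$. As $|M|\le q\ell$, more than half of the parts name exactly one vertex. These vertices form a clique of size greater than $q/2$.

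So if there is no such clique, every set of $k$ monitors misses some group entirely.

For (b), associate with each group $A$ the attack with target $t_A$ and a uniform seed in $X$. Then $\kappa=1$, and the optimum is either 0 or at least $1/(24q)$.

For (c), use instead the target $t_X$ and a uniform seed in $A$. Then $\kappa\le12|X|/\ell=24q$, and the optimum is either 0 or at least $1/48$. ∎

Part (c) rules out even slowly growing seed control. Let $F$ be any computable, nondecreasing, unbounded function. Adding isolated nodes makes $\kappa\le F(n)$ in these instances, and the number of nodes needed depends only on $q$. An extension of Theorem 2 to $\kappa\le F(n)$, with any constant ratio, would thus give randomized fixed-parameter algorithms for W[1].

## V. Generalizations

The proofs of Theorems 1 and 2 use the diffusion process only through Lemma 1. They apply whenever one can efficiently sample monitor times and deadlines jointly, so that $\Pr[T(M)<T(a)]=U(M,a)/\kappa$ for all $M$ and $a$.

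This covers directed networks, correlated transmissions, and the random detection delays of [1], [2], as long as the process can be simulated and does not depend on the monitors or the attack. It also covers other deadlines, such as the round in which a given number of nodes has been infected [9]. To credit the defender when the target is never reached, give such a target a deadline above $\infty$.

The result also applies outside security. In group-fair influence maximization [22], we choose $k$ seeds to maximize the smallest expected fraction of any group that is influenced.

**Corollary 1.** *Fix $\epsilon>0$ and $\kappa\ge1$. Consider the IC model on a directed graph, with any list of possibly overlapping groups $V_1,\dots,V_N\subseteq V$, each of size at least $n/\kappa$. A randomized polynomial-time algorithm finds at most $k$ seeds whose group-fair influence is, with high probability, at least $(1-1/e)\mathrm{OPT}-\epsilon$.*

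*Proof:* Draw a live-edge graph [3], a uniform node $v$, and a uniform $u\in(0,1]$. Let $T(m)=0$ if $m$ reaches $v$, and $T(m)=1$ otherwise. Give group $a$ the deadline 1 if $v\in V_a$ and $u\le n/(\kappa|V_a|)$, and the deadline 0 otherwise. Then $\kappa\Pr[T(M)<T(a)]$ is the expected fraction of $V_a$ influenced by $M$. The proof of Theorem 2 now applies. ∎

## VI. Conclusion

An attacker who responds to the monitors can choose where the infection starts and where it is meant to arrive. The inapproximability found in [1] comes from the first choice. When control over the seed is bounded, the defender can recover the ratio $1-1/e$ in polynomial time, up to any fixed additive error, with one visible placement of $k$ monitors and against any number of targets.

We have not evaluated the algorithms experimentally. Algorithm 1 uses only simulation, multiplicative weights and linear programming, while the algorithm for small budgets is a complexity result. Its exponent must depend on $\epsilon$, but we do not know whether that dependence can be made polynomial. It is also open whether Lemma 5 extends from coverage to bounded reweightings of an arbitrary mixture of monotone submodular functions.

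## References

[1] N. Haghtalab, A. Laszka, A. D. Procaccia, Y. Vorobeychik, and X. Koutsoukos, "Monitoring stealthy diffusion," in *Proc. ICDM*, 2015.

[2] N. Haghtalab, A. Laszka, A. D. Procaccia, Y. Vorobeychik, and X. Koutsoukos, "Monitoring stealthy diffusion," *Knowledge and Information Systems*, vol. 52, pp. 657–685, 2017.

[3] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. KDD*, 2003.

[4] J. Leskovec, A. Krause, C. Guestrin, C. Faloutsos, J. VanBriesen, and N. Glance, "Cost-effective outbreak detection in networks," in *Proc. KDD*, 2007.

[5] Kaspersky Lab Global Research & Analysis Team, "The mystery of the encrypted Gauss payload," *Securelist*, August 2012.

[6] A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta, "Robust submodular observation selection," *Journal of Machine Learning Research*, vol. 9, 2008.

[7] R. Chen, B. Lucier, Y. Singer, and V. Syrgkanis, "Robust optimization for non-convex objectives," in *Proc. NIPS*, 2017.

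[8] B. Wilder, "Equilibrium computation and robust optimization in zero sum games with submodular structure," in *Proc. AAAI*, 2018.

[9] S. Tang, "Towards robust monitoring of stealthy diffusion," arXiv:1804.05932, 2018.

[10] C. Chekuri, J. Vondrák, and R. Zenklusen, "Dependent randomized rounding via exchange properties of combinatorial structures," in *Proc. FOCS*, 2010.

[11] R. Udwani, "Multi-objective maximization of monotone submodular functions with cardinality constraint," in *Proc. NeurIPS*, 2018.

[12] F. Spaeh and A. Miyauchi, "An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale," arXiv:2505.09525, 2025.

[13] Z. Jiang, K. Munagala, and K. Wang, "Approximately stable committee selection," in *Proc. STOC*, 2020.

[14] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang, "Six candidates suffice to win a voter majority," in *Proc. STOC*, 2025.

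[15] C. Chekuri and M. Pál, "A recursive greedy algorithm for walks in directed graphs," in *Proc. FOCS*, 2005.

[16] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[17] Y. Freund and R. E. Schapire, "Adaptive game playing using multiplicative weights," *Games and Economic Behavior*, vol. 29, 1999.

[18] S. Boucheron, G. Lugosi, and P. Massart, "A sharp concentration inequality with applications," *Random Structures & Algorithms*, vol. 16, 2000.

[19] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, 1998.

[20] S. Arora and S. Safra, "Probabilistic checking of proofs: A new characterization of NP," *Journal of the ACM*, vol. 45, 1998.

[21] B. Lin, "Constant approximating k-clique is W[1]-hard," in *Proc. STOC*, 2021.

[22] A. Tsang, B. Wilder, E. Rice, M. Tambe, and Y. Zick, "Group-fairness in influence maximization," in *Proc. IJCAI*, 2019.
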